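# A Short Proof of the Optimal Adversarial Attacks on Subspace Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the characterization, due to Li, Lai, and Cui, of the energy-constrained attacks that move the subspace learned by principal component analysis the farthest. We examine an arbitrary attack only in the plane of the largest principal angle it produces. We first treat rank-one attacks and then attacks of any rank. In both cases, the sharp bound follows from the triangle inequality and the parallelogram law, and the equality case identifies every optimal attack. The proof uses no derivatives and no subspace perturbation theorem.

## I. Introduction

Principal component analysis (PCA) summarizes a data matrix by the span of its $k$ leading left singular vectors. When the data can be tampered with, it is important to know how far this subspace can be moved.

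Li, Lai, and Cui [1] answered this question for an adversary who sees the data, adds a matrix of bounded Frobenius norm, and maximizes the largest principal angle between the original and modified subspaces. They found the optimal attack with and without a rank-one constraint. In both cases it involves only the $k$th and $(k+1)$th singular triples. Their proof first argues that the attack can be confined to a $2\times2$ block. It then optimizes over the block, through stationarity equations in the rank-one case and a fractional quadratic program in the general case. Rank-one attacks on data of rank $k$ receive two further derivations.

In this paper, we prove all of these results without first confining the attack. Every attack determines a plane, spanned by the two vectors that realize the largest principal angle. Two orthogonal directions in this plane already give a sharp lower bound on the energy spent. The block structure then comes out of the equality case. We also do not need the two subspaces to share $k-1$ directions. This is the starting point of [1, Appendices C and E], and it can fail for a general attack.

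Our argument is related to classical perturbation theory. Principal planes go back to Jordan [2]. Their use for eigenspaces of symmetric matrices goes back to Davis [3] and Davis and Kahan [4]; see [5] for a recent account. We borrow this idea in Lemma 1. Two further ingredients come from [1]. Our Lemma 2 is a version of its Lemma 1, and its Section IV uses, for the $2\times2$ block, a rotated frame in which two rows have equal length. Our contribution is to apply that frame to an arbitrary attack in any dimension, and to find a matching inequality for rank-one attacks. For singular subspaces, general upper bounds are given in [6], [7], and the first-order sensitivity in [8]. The attack that inserts one sample is studied in [9]. The only earlier derivation of the exact optima that we know is that of [1]. Our comparisons and numbering refer to its August 2019 version.

Section II states the problem and three elementary facts. Sections III and IV give the optimal attacks with and without the rank constraint. Section V works out an example, and Section VI concludes. The two theorems are proved in the appendices.

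## II. Problem Formulation

Let $X\in\mathbb R^{d\times n}$ have a singular value decomposition (SVD) $X=U\Sigma V^\top$, with singular vectors $u_j,v_j$ and singular values $\sigma_1\ge\dots\ge\sigma_d$, padded with zeros if $n<d$. We assume $1\le k\le\operatorname{rank}(X)$ and $k<d$, since for $k=d$ the subspace cannot move. PCA returns $\mathbb X=\operatorname{span}(u_1,\dots,u_k)$. An attack $E$ changes the data to $Y=X+E$, from which PCA returns $\mathbb Y$.

**Definition 1.** Let $U_{\mathbb X}$ and $U_{\mathbb Y}$ be orthonormal bases of $\mathbb X$ and $\mathbb Y$. The Asimov distance, or largest principal angle, is the angle $\theta\in[0,\pi/2]$ whose cosine is the smallest singular value of $U_{\mathbb X}^\top U_{\mathbb Y}$.

Given a budget $\eta>0$, the adversary solves
$$
\max_{E\in\mathbb R^{d\times n}}\ \theta\qquad\text{s.t.}\quad\|E\|_F\le\eta. \tag{1}
$$
If the $k$th and $(k+1)$th singular values of $Y$ coincide, the adversary breaks the tie. This convention is implicit in [1]. It affects the optimal value only at the budget that separates Cases 1 and 2 below.

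### A. The plane of the largest principal angle

For an orthonormal pair $p,q\in\mathbb R^d$, we write its rotation by $\gamma$ as
$$
p_\gamma=p\cos\gamma+q\sin\gamma,\qquad q_\gamma=-p\sin\gamma+q\cos\gamma .
$$
Suppose that $X^\top p\perp X^\top q$, and set
$$
s=\|X^\top p\|,\quad t=\|X^\top q\|,\quad S=s^2+t^2,\quad D=s^2-t^2 .
$$
Then $x_1=X^\top p_\gamma$ and $x_2=X^\top q_\gamma$ satisfy
$$
\|x_1\|^2+\|x_2\|^2=S,\quad \|x_1\|^2-\|x_2\|^2=D\cos2\gamma,\quad 2x_1^\top x_2=-D\sin2\gamma. \tag{2}
$$
The following lemma provides such a pair for every attack.

**Lemma 1.** *If $\theta>0$, there is an orthonormal pair $p,q$ such that*
$$
X^\top p\perp X^\top q,\qquad s\ge\sigma_k,\qquad t\le\sigma_{k+1}, \tag{3}
$$
$$
Y^\top p_\theta\perp Y^\top q_\theta,\qquad G:=\|Y^\top p_\theta\|^2-\|Y^\top q_\theta\|^2\ge0. \tag{4}
$$
*If $s=\sigma_k$ and $t=\sigma_{k+1}$, then $(p,q)=(u_k,u_{k+1})$ for some SVD of $X$.*

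*Proof.* A pair of singular vectors of $U_{\mathbb X}^\top U_{\mathbb Y}$ for $\cos\theta$ gives unit vectors $p\in\mathbb X$ and $m\in\mathbb Y$ such that the projection of $m$ onto $\mathbb X$ is $p\cos\theta$, and that of $p$ onto $\mathbb Y$ is $m\cos\theta$. Hence $q=(m-p\cos\theta)/\sin\theta$ is a unit vector in $\mathbb X^\perp$, and
$$
p_\theta=m\in\mathbb Y,\qquad q_\theta=(m\cos\theta-p)/\sin\theta\in\mathbb Y^\perp .
$$
Expanding $p$ in $u_1,\dots,u_k$ and $q$ in $u_{k+1},\dots,u_d$ gives (3). The same expansion shows that the two equalities force $p$ and $q$ to be eigenvectors of $XX^\top$ for $\sigma_k^2$ and $\sigma_{k+1}^2$. Expanding $p_\theta$ and $q_\theta$ in the left singular vectors of $Y$ gives (4). ∎

The next lemma goes in the opposite direction. We use it to evaluate a proposed attack.

**Lemma 2.** *Let $(p,q)=(u_k,u_{k+1})$ and $\mathbb P=\operatorname{span}(p,q)$. Suppose that $E$ has its columns in $\mathbb P$, its rows in $X^\top\mathbb P$, and $\|E\|_F<\sigma_k-\sigma_{k+1}$. If $Y^\top p_\varphi\perp Y^\top q_\varphi$ and $\|Y^\top p_\varphi\|>\|Y^\top q_\varphi\|$ for some $\varphi\in[0,\pi/2]$, then $\theta=\varphi$.*

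*Proof.* For $j\ne k,k+1$, the vector $Y^\top u_j=X^\top u_j$ is orthogonal to $X^\top\mathbb P\supseteq Y^\top\mathbb P$. So these $u_j$, together with $p_\varphi$ and $q_\varphi$, form an eigenbasis of $YY^\top$. Moreover,
$$
\|Y^\top p_\varphi\|\ge\|Y^\top u_k\|>\sigma_{k+1},\qquad \|Y^\top q_\varphi\|\le\|Y^\top u_{k+1}\|<\sigma_k .
$$
Hence $\mathbb Y=\operatorname{span}(u_1,\dots,u_{k-1},p_\varphi)$. ∎

### B. A monotone function

Both optimal values are governed by the function
$$
h(\tau,s,t)=\Big(1-\frac{\tau^2}{(s-t)^2}\Big)\Big(1-\frac{\tau^2}{(s+t)^2}\Big)=1-\frac{\tau^2(2S-\tau^2)}{D^2}, \tag{5}
$$
where $t\ge0$ and $0\le\tau<s-t$. By the first expression, $h$ is positive and strictly decreasing in $\tau$. For $\tau>0$, it is strictly increasing in $s$ by the first expression and strictly decreasing in $t$ by the second. Therefore, if $0<\tau_0<\sigma_k-\sigma_{k+1}$, $0\le\tau\le\tau_0$, and $s,t$ satisfy (3), then
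$$
h(\tau,s,t)\ge h(\tau_0,\sigma_k,\sigma_{k+1})>0, \tag{6}
$$
with equality only if $(\tau,s,t)=(\tau_0,\sigma_k,\sigma_{k+1})$.

## III. Optimal Rank-One Attack

In this section, we solve (1) over the matrices $E=ab^\top$ with $\|b\|=1$ and $\|a\|\le\eta$. There are two cases, according to the budget.

**Case 1:** $\eta\ge\sigma_k-\sigma_{k+1}$. Take
$$
E=\begin{cases}\eta\,u_{k+1}v_{k+1}^\top,&\text{if }\sigma_{k+1}>0,\\[2pt] \big(-\sigma_ku_k+\sqrt{\eta^2-\sigma_k^2}\,u_{k+1}\big)v_k^\top,&\text{if }\sigma_{k+1}=0.\end{cases}
$$
Then $YY^\top$ is diagonal in the basis $u_1,\dots,u_d$, and its $(k+1)$th diagonal entry is the largest among those of index at least $k$. Thus $\mathbb Y$ contains $u_{k+1}\perp\mathbb X$, and the optimal value is $\pi/2$.

**Case 2:** $\eta<\sigma_k-\sigma_{k+1}$. The following theorem gives the optimal value and all optimal attacks.

**Theorem 1.** *If $0<\eta<\sigma_k-\sigma_{k+1}$, the largest distance achievable by a rank-one attack is*
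$$
\theta^*=\frac12\Big(\arcsin\frac{\eta}{\sigma_k-\sigma_{k+1}}+\arcsin\frac{\eta}{\sigma_k+\sigma_{k+1}}\Big). \tag{7}
$$
*The optimal attacks are exactly the matrices $E=ab^\top$ with*
$$
a=\eta\,q_{\theta^*},\qquad b=\frac{X^\top p_{\theta^*}}{\|X^\top p_{\theta^*}\|}, \tag{8}
$$
*where $(p,q)=(u_k,u_{k+1})$ for some SVD of $X$.*

*Proof.* See Appendix A. ∎

Write $D_0=\sigma_k^2-\sigma_{k+1}^2$. By the addition formula for the cosine, (7) is equivalent to
$$
\cos2\theta^*=\sqrt{h(\eta,\sigma_k,\sigma_{k+1})}-\eta^2/D_0. \tag{9}
$$
We now read off the statements of [1].

### A. Case with $k=\operatorname{rank}(X)$

Here $\sigma_{k+1}=0$, so $\theta^*=\arcsin(\eta/\sigma_k)$ and
$$
a=-\frac{\eta^2}{\sigma_k}u_k+\eta\sqrt{1-\frac{\eta^2}{\sigma_k^2}}\;u_{k+1},\qquad b=v_k .
$$
Together with Case 1, this gives Propositions 1 and 2 and Theorem 1 of [1].

### B. Case with $k<\operatorname{rank}(X)$

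Apply (8) to the SVD in which $u_k$ and $v_k$ are negated. We obtain
$$
a=\eta(u_k\cos\alpha+u_{k+1}\sin\alpha),\qquad b=v_k\cos\beta+v_{k+1}\sin\beta,
$$
with $\alpha=\pi/2-\theta^*$, $\beta\in[\pi/2,\pi]$, and $\cos\beta=-\sigma_k\cos\theta^*/\|X^\top p_{\theta^*}\|$. Identity (16) in Appendix A gives $\cos\alpha\cos\beta=-\eta\sigma_k/D_0$. Let $H=D_0^2\,h(\eta,\sigma_k,\sigma_{k+1})$, so that $(D_0+\eta^2)^2-H=4\eta^2\sigma_k^2$. Then (9) yields
$$
\cos^2\alpha=\frac{D_0+\eta^2-\sqrt H}{2D_0},\qquad \cos^2\beta=\frac{D_0+\eta^2+\sqrt H}{2D_0}.
$$
These are Theorems 2 and 3 of [1]. The other signs of the singular vectors give the three companion solutions listed there.

## IV. Optimal Attack Without the Rank Constraint

In this section, we solve (1) over all matrices. If $k=n$, then $\operatorname{rank}(Y)\le k$, so $Y^\top q_\theta=0$ in Lemma 1. Hence $\eta\ge\|X^\top q_\theta\|\ge\sigma_k\sin\theta$, and the attacks of Section III remain optimal for every budget. We therefore assume $k<n$, as in [1].

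**Case 1:** $\eta\ge(\sigma_k-\sigma_{k+1})/\sqrt2$. Take $E=\frac{\eta}{\sqrt2}(u_{k+1}v_{k+1}^\top-u_kv_k^\top)$. Since $\sigma_{k+1}+\eta/\sqrt2\ge|\sigma_k-\eta/\sqrt2|$, we again have $u_{k+1}\in\mathbb Y$, and the optimal value is $\pi/2$.

**Case 2:** $\eta<(\sigma_k-\sigma_{k+1})/\sqrt2$. In a suitably rotated frame, the optimal attack shortens one row of the data and lengthens another by the same amount.

**Theorem 2.** *If $0<\eta<(\sigma_k-\sigma_{k+1})/\sqrt2$, the optimal value of (1) is*
$$
\theta^*=\frac12\arcsin\frac{2\eta\sqrt{\sigma_k^2+\sigma_{k+1}^2-\eta^2}}{\sigma_k^2-\sigma_{k+1}^2}. \tag{10}
$$
*The optimal attacks are exactly the matrices*
$$
E=\frac{\eta}{\sqrt2}\Big(\frac{q_\gamma q_\gamma^\top}{\|X^\top q_\gamma\|}-\frac{p_\gamma p_\gamma^\top}{\|X^\top p_\gamma\|}\Big)X,\qquad\gamma=\theta^*-\frac\pi4, \tag{11}
$$
*where $(p,q)=(u_k,u_{k+1})$ for some SVD of $X$. In particular, for that SVD, $U^\top EV$ vanishes outside the four entries whose indices both lie in $\{k,k+1\}$.*

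*Proof.* See Appendix B. ∎

The last assertion is Theorem 4 of [1]. By (5), formula (10) says that $0<\theta^*<\pi/4$ and
$$
\cos^22\theta^*=h(\sqrt2\eta,\sigma_k,\sigma_{k+1}). \tag{12}
$$
In [1], the optimal value is written as $\frac12\arctan\frac{e^2-1}{2e}$, where
$$
e=\sqrt{\frac{1+\sqrt{1-4w}}{1-\sqrt{1-4w}}},\qquad 4w=\frac{(\sigma_k^2+\sigma_{k+1}^2-2\eta^2)^2-4\sigma_k^2\sigma_{k+1}^2}{D_0^2}.
$$
Factoring the difference of squares shows that $4w$ is the right side of (12). Hence $\sqrt{1-4w}=\sin2\theta^*$ and $(e^2-1)/(2e)=\tan2\theta^*$, so the two values agree.

If $\sigma_k^2$ and $\sigma_{k+1}^2$ are simple eigenvalues of $XX^\top$, then $u_k$ and $u_{k+1}$ are determined up to sign, and each theorem gives exactly two optimal matrices. Otherwise, every admissible choice of $u_k,u_{k+1}$ gives an optimal attack, so the words "for some SVD" cannot be omitted.

## V. Numerical Example

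We illustrate the theorems with $X=\operatorname{diag}(35,5)$ and $k=1$. For $\eta=24$, Theorem 1 gives $\theta^*=\frac12(\arcsin\frac45+\arcsin\frac35)=\pi/4$ and
$$
E=\begin{bmatrix}-16.8&-2.4\\16.8&2.4\end{bmatrix},\qquad YY^\top=\begin{bmatrix}337&288\\288&337\end{bmatrix}.
$$
The leading eigenvector of $YY^\top$ is indeed $(1,1)^\top/\sqrt2$. Without the rank constraint, the same budget reaches $\pi/2$.

For $\eta=7\sqrt2$, Theorem 2 gives $\sin2\theta^*=14/25$, so $\theta^*\approx17.0^\circ$. The rows $p_\gamma^\top X$ and $q_\gamma^\top X$ have lengths $31$ and $17$, and the attack rescales both to length $24$. The best rank-one attack with this budget reaches about $16.8^\circ$.

## VI. Conclusion

In this paper, we have derived the optimal attacks of [1] from two inequalities in the plane of the largest principal angle. The same inequalities give the optimal distances in closed form and, below the budget thresholds, the complete set of optimal attacks. It would be interesting to know whether using several principal planes at once can handle distances that depend on all the principal angles.

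## Appendix A: Proof of Theorem 1

We first bound the distance, then show that (8) attains the bound, and finally examine equality.

*Upper bound.* Let $E=ab^\top$ be feasible with $\theta>0$, and take $p,q$ from Lemma 1. We combine two rows into one complex vector:
$$
z=X^\top(p_\theta+iq_\theta),\qquad \hat z=Y^\top(p_\theta+iq_\theta)=z+\zeta b,
$$
where $\zeta=a^\top(p_\theta+iq_\theta)$ has modulus $\tau\le\eta$. Throughout, $\top$ denotes the transpose without conjugation. Write $z=\mu b+r$ with $b^\top r=0$. Then $\hat z=\hat\mu b+r$ with $\hat\mu=\mu+\zeta$. Evaluating $\|z\|^2$, $z^\top z$, and $\hat z^\top\hat z$ by (2) and (4), we get
$$
|\mu|^2+\|r\|^2=S,\qquad \mu^2+r^\top r=De^{-2i\theta},\qquad \hat\mu^2+r^\top r=G .
$$
The triangle inequality gives
$$
|\hat\mu|^2=|G-r^\top r|\le G+\|r\|^2, \tag{13}
$$
so $|\mu|^2+|\hat\mu|^2\le S+G$. By the parallelogram law,
$$
|G-De^{-2i\theta}|^2=|\hat\mu-\mu|^2\,|\hat\mu+\mu|^2\le\tau^2(2S+2G-\tau^2).
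$$
The left side equals $G^2-2GD\cos2\theta+D^2$. Rearranging, with $h=h(\tau,s,t)>0$,
$$
2G(D\cos2\theta+\tau^2)\ge G^2+D^2h\ge2GD\sqrt h. \tag{14}
$$
The middle term is positive, so $G\neq0$. Dividing by $2GD>0$ and using (6), (9), and $D\ge D_0$, we obtain
$$
\cos2\theta\ge\sqrt{h(\tau,s,t)}-\tau^2/D\ge\cos2\theta^*. \tag{15}
$$
Thus $\theta\le\theta^*$.

*Attainment.* Let $(p,q)=(u_k,u_{k+1})$, $x_1=X^\top p_{\theta^*}$, and $x_2=X^\top q_{\theta^*}$. We have $x_1\ne0$ because $\theta^*<\pi/2$. By (9),
$$
D\cos2\theta^*+\eta^2=\sqrt{D^2-2\eta^2S+\eta^4}>0 .
$$
Squaring gives $D^2\sin^22\theta^*=2\eta^2(S+D\cos2\theta^*)$. By (2), this means
$$
\eta\|x_1\|=D\sin\theta^*\cos\theta^*=-x_1^\top x_2. \tag{16}
$$
Under the attack (8), $Y^\top p_{\theta^*}=x_1$ and $Y^\top q_{\theta^*}=x_2+\eta x_1/\|x_1\|$. By (16), these vectors are orthogonal, and their squared lengths differ by
$$
\|x_1\|^2-(\|x_2\|^2-\eta^2)=D\cos2\theta^*+\eta^2>0 .
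$$
Lemma 2 gives $\theta=\theta^*$.

*Equality.* Suppose that a feasible $ab^\top$ achieves $\theta^*$. By (15) and (6), $(\tau,s,t)=(\eta,\sigma_k,\sigma_{k+1})$. Hence $(p,q)=(u_k,u_{k+1})$ for some SVD, and $z=x_1+ix_2$ with $x_1,x_2$ as in (16). Equality holds throughout (14), and therefore in (13). Since $G>0$, this forces $r^\top r=-\|r\|^2$. So $r$ is purely imaginary, and $\hat\mu$ is real because $\hat\mu^2=G+\|r\|^2$.

It follows that $x_1=\operatorname{Re}z$ is a multiple of $b$. After negating both $a$ and $b$ if necessary, $b=x_1/\|x_1\|$. Then (16) gives
$$
0=\operatorname{Im}\hat\mu=b^\top x_2+a^\top q_{\theta^*}=-\eta+a^\top q_{\theta^*}.
$$
Since $\|a\|\le\eta$, we conclude that $a=\eta q_{\theta^*}$. ∎

## Appendix B: Proof of Theorem 2

The proof has the same three steps.

*Upper bound.* Let $E$ be feasible with $\theta>0$, and take $p,q$ from Lemma 1. Set $\varphi=\min(\theta,\pi/4)$ and $\gamma=\varphi-\pi/4$. Let $x_1,x_2$ be the images of $p_\gamma,q_\gamma$ under $X^\top$, let $y_1,y_2$ be their images under $Y^\top$, and put $f_j=y_j-x_j$. We apply (2) to $X$ with the pair $(p,q)$, and to $Y$ with the pair $(p_\theta,q_\theta)$. Since $\theta-\gamma\in[\pi/4,\pi/2]$,
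$$
\|x_1\|^2-\|x_2\|^2=D\sin2\varphi>0,\qquad \|y_1\|^2-\|y_2\|^2=G\cos2(\theta-\gamma)\le0 .
$$
The attack must therefore close the gap $\tau=\|x_1\|-\|x_2\|>0$. As $\|f_1\|^2+\|f_2\|^2\le\|E\|_F^2$,
$$
\tau\le(\|x_1\|-\|y_1\|)+(\|y_2\|-\|x_2\|)\le\|f_1\|+\|f_2\|\le\sqrt2\,\|E\|_F\le\sqrt2\,\eta. \tag{17}
$$
Since $(\|x_1\|+\|x_2\|)^2=2S-\tau^2$, we have $D^2\sin^22\varphi=\tau^2(2S-\tau^2)$. By (5), (6), and (12),
$$
\cos^22\varphi=h(\tau,s,t)\ge\cos^22\theta^*. \tag{18}
$$
Hence $\varphi\le\theta^*<\pi/4$, and so $\theta=\varphi\le\theta^*$.

*Attainment.* Let $(p,q)=(u_k,u_{k+1})$ and $\gamma=\theta^*-\pi/4$. By (2) and (10), the squared lengths of $x_1$ and $x_2$ are $S/2\pm\eta\sqrt{S-\eta^2}$. Thus
$$
\|x_1\|=\ell+\frac{\eta}{\sqrt2},\qquad\|x_2\|=\ell-\frac{\eta}{\sqrt2},\qquad\text{where }\ \ell=\sqrt{\frac{S-\eta^2}{2}}>\frac{\eta}{\sqrt2}.
$$
The attack (11) has norm $\eta$ and gives $y_j=\ell x_j/\|x_j\|$. Since $\|y_1\|=\|y_2\|$, the vectors
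$$
Y^\top p_{\theta^*}=\frac{y_1+y_2}{\sqrt2},\qquad Y^\top q_{\theta^*}=\frac{y_2-y_1}{\sqrt2}
$$
are orthogonal. The first is longer because $2x_1^\top x_2=D\cos2\theta^*>0$. Lemma 2 gives $\theta=\theta^*$.

*Equality.* Suppose that a feasible $E$ achieves $\theta^*$. By (18) and (6), $(\tau,s,t)=(\sqrt2\eta,\sigma_k,\sigma_{k+1})$. Hence $(p,q)=(u_k,u_{k+1})$ for some SVD, the vectors $x_1,x_2$ are nonzero, and equality holds throughout (17).

Equality in its last two steps shows that $\|f_1\|=\|f_2\|=\eta/\sqrt2$ and that $E^\top$ vanishes on $\operatorname{span}(p,q)^\perp$. Thus $E=p_\gamma f_1^\top+q_\gamma f_2^\top$. Equality in the two triangle inequalities shows that $f_1$ is a negative multiple of $x_1$ and $f_2$ is a positive multiple of $x_2$. This is (11). ∎
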